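\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}

\title{Short Convergence Proofs for a Decomposition Augmented Lagrangian Method in Low-rank Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give elementary proofs of the two principal convergence theorems for the decomposition augmented Lagrangian method of Wang, Deng, Liu and Wen. The complexity bound for the inner Newton method follows from a triangle inequality in a single tangent space, with a smaller constant and one assumption fewer. Global optimality of the outer limit points follows from comparing each iterate with one point of a segment. This argument uses no duality, no constraint qualification, no safeguard on the multipliers and no summability of the errors. The printed statement of the second theorem omits conditions that its authors give elsewhere in their paper. We include these conditions, and we show by examples that the statement is false without them.
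\end{abstract}

\section{Introduction}

Write $\mathbb S^n$ for the real symmetric matrices of order $n$, and fix linear maps $\cA:\mathbb S^n\to\mathbb R^m$ and $\mathcal B:\mathbb S^n\to\mathbb R^{m_0}$. We consider the semidefinite program (SDP)
\begin{equation}\label{sdp}
\min_{X\in\cD}\ f(X)+h(X)\quad\text{s.t.}\quad \cA(X)=b,
\qquad \cD=\{X\succeq0\mid \mathcal B(X)=b_0\},
\end{equation}
where $f$ and $h$ are convex and $f$ is smooth. Wang, Deng, Liu and Wen \cite{WDLW} solve \eqref{sdp} by an augmented Lagrangian method (ALM) called SDPDAL. Each subproblem is factorized as $X=R^TR$ and passed to a regularized semismooth Newton method on a manifold.

Their main complexity result \cite[Theorem 3.7]{WDLW} says that the Newton method reaches an $\epsilon$-critical point in $O(\epsilon^{-2})$ successful steps and that its gradients tend to zero. Their final result \cite[Theorem 3.12]{WDLW} says that the limit points of the ALM solve \eqref{sdp}. The purpose of this paper is to prove both by short, self-contained arguments.

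\subsection{Literature review}

The Newton method is a variant of that of Hu et al.\ \cite{HMWY}. Its analysis in \cite{WDLW} follows the treatment of cubic regularization by Agarwal et al.\ \cite{ABBC}, in which a step is compared with the gradient at the \emph{next} iterate. This involves two tangent spaces and leads to a Lipschitz assumption on the tangent projections.

For the outer iteration, Wang et al.\ appeal to Birgin and Mart\'inez \cite[Theorems 5.1 and 5.2]{BM}. Those theorems concern multipliers that are kept in a bounded set, whereas SDPDAL has no such safeguard. The closest recent work is that of Birgin, De Marchi and Mehlitz \cite[Theorems 3.3 and 3.5]{BDM}. They observe that, when the penalty $\sigma_k$ diverges, the proofs need only $\|\lambda^k\|^2/\sigma_k\to0$ for the multipliers $\lambda^k$. They enforce this with a slowly expanding safeguard.

Without safeguards, the usual route is Rockafellar's identification of the ALM with the dual proximal point method \cite{Roc}. Andrews et al.\ \cite{ACT} and De Marchi et al.\ \cite{DHM} carry it out when no dual solution need exist, under summability conditions on the errors. For linear SDPs, Wang and Hu \cite[Theorem 4.9]{WH} give a direct proof that uses a KKT point and summable errors.

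\subsection{Our contribution}

For the subproblem, we compare the step with the gradient at the \emph{current} iterate. The comparison of tangent spaces then disappears, together with the assumption on the projections and two terms of the constant. The bound on the regularization parameter and the telescoping sum are the standard ones \cite{ABBC,HMWY,WDLW}, and the retraction estimate is that of \cite[Lemma 2.7]{BAC}. We derive each of them where it is used.

For the ALM with step size $\alpha_k$, we test the subproblem at the point that lies a fraction $\alpha_k-1$ of the way from a solution to the new iterate. The resulting inequality shows that the condition enforced in \cite{BDM} holds automatically. No dual problem is needed, and $h$ need not be continuous or an indicator function as in \cite{WDLW}. Two devices are borrowed. Expanding the squared norm of the multiplier is classical; see, e.g., \cite{ACT,WH}. Estimating the multipliers in blocks between increases of the penalty goes back to Conn, Gould and Toint \cite[Section 4]{CGT}, who use a different multiplier update.

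One qualification is necessary. Read in isolation, \cite[Theorem 3.12]{WDLW} is false, because it mentions no rule for increasing the penalty and no rank condition on the subproblems. We prove all of its conclusions under the parameter rules of \cite[Section 4.1]{WDLW} and the rank condition in the paragraph that precedes the theorem. The rank condition is used only when $\alpha_k>1$. We do not treat \cite[Theorem 3.11]{WDLW}, which concerns a different stopping criterion.

\subsection{Notation}

All norms and inner products are Euclidean; for matrices this means the Frobenius norm and the trace inner product. We put $t_+=\max\{t,0\}$. The tangent space of a submanifold $\cM$ at $R$ is $T_R\cM$, and $\grad\Psi(R)$ is the orthogonal projection of $\nabla\Psi(R)$ onto it.

\subsection{Organization}

Section~\ref{sec:method} recalls the method and lists the assumptions. Section~\ref{sec:theory} contains the proofs. Section~\ref{sec:examples}, on which the proofs do not depend, gives the counterexamples.

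\section{The factorized augmented Lagrangian method}\label{sec:method}

\subsection{Formulation of the problem}

Fix the factorization size $p$. We use the following part of \cite[Assumption 1]{WDLW}.

\begin{assumption}\label{as:problem}\leavevmode
\begin{itemize}
\item[\textbf{A:}] The function $f$ is convex with a Lipschitz gradient, and $h$ is proper, convex and lower semicontinuous. Problem \eqref{sdp} has a solution $\bar X$ of rank at most $p$, with finite value $F^*$.
\item[\textbf{B:}] The set $\cM=\{R\in\mathbb R^{p\times n}\mid R^TR\in\cD\}$ is a compact embedded submanifold.
\end{itemize}
\end{assumption}

For $x=(X,W)$, put $F(x)=f(X)+h(W)$ and $r(x)=(\cA(X)-b,\,X-W)$. Then \eqref{sdp} is equivalent to
\begin{equation}\label{split}
\min_{x\in\cD\times\mathbb S^n}F(x)\quad\text{s.t.}\quad r(x)=0,
\end{equation}
which is solved by $\bar x=(\bar X,\bar X)$.

\subsection{The outer iteration}

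For $\lambda=(y,Z)\in\mathbb R^m\times\mathbb S^n$ and $\sigma>0$, let
\[
L_\sigma(x,\lambda)=F(x)-\ip{\lambda,r(x)}+\frac\sigma2\|r(x)\|^2 .
\]
Given $\lambda^k=(y^k,Z^k)$ and $\sigma_k>0$, define
\[
\Phi_k(X)=\min_W L_{\sigma_k}((X,W),\lambda^k),\qquad \Psi_k(R)=\Phi_k(R^TR).
\]
The minimum is attained at $W=\prox_{h/\sigma_k}(X-Z^k/\sigma_k)$. Iteration $k$ finds $R^{k+1}\in\cM$ with
\begin{equation}\label{stop}
\Psi_k(R^{k+1})\le\inf_{\cM}\Psi_k+\epsilon_k .
\end{equation}
It sets $X^{k+1}=(R^{k+1})^TR^{k+1}$ and takes the corresponding minimizer $W^{k+1}$. With $x^k=(X^k,W^k)$ and $r^k=r(x^k)$, the multiplier update is
\begin{equation}\label{update}
\lambda^{k+1}=\lambda^k-\alpha_k\sigma_kr^{k+1}.
\end{equation}
SDPDAL starts from $\lambda^0=0$; our proofs allow any $\lambda^0$.

Let $v_k$ be a measure of infeasibility such that $v_k\le\|r^k\|\le c\,v_k$ for some constant $c$. Since $\{X^k\}$ is bounded, this covers the choice made in \cite{WDLW}, namely
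\[
v_k=\max\left\{\frac{\|\cA(X^k)-b\|}{1+\|b\|},\ \frac{\|X^k-W^k\|}{1+\|X^k\|}\right\}.
\]

\begin{assumption}\label{as:outer}
There are constants $\gamma>1$, $\tau\in(0,1)$ and $\bar\alpha<2$ with the following properties.
\begin{itemize}
\item[\textbf{A:}] The sequence $\{\sigma_k\}$ is nondecreasing, and $\sigma_{k+1}\ge\gamma\sigma_k$ whenever $k\ge1$ and $v_{k+1}>\tau v_k$.
\item[\textbf{B:}] We have $1\le\alpha_k\le\bar\alpha$. If $\alpha_k>1$, then $\Phi_k$ has a minimizer over $\cD$ of rank at most $p$.
\end{itemize}
\end{assumption}

In \cite[Section 4.1]{WDLW}, $\gamma=1.1$ and $\bar\alpha=(1+\sqrt5)/2$. The test on $v_k$ is described there in words, and we have written it in the standard form of \cite{BM}. Part A permits, but does not require, $\sigma_{k+1}=\sigma_k$ whenever $v_{k+1}\le\tau v_k$.

\subsection{The Newton method on the manifold}\label{sec:newton}

Fix $k$, write $\Psi=\Psi_k$, and let $\cR$ be a retraction on $\cM$. The parameters satisfy $\theta\ge0$, $0<\eta_1\le\eta_2<1$, $0<\gamma_0<1<\gamma_1\le\gamma_2$ and $\nu_0\ge\nu_{\min}>0$.

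At $R_l\in\cM$, let $g_l=\grad\Psi(R_l)$ and let $H_l$ be a generalized Riemannian Hessian. The method stops if $g_l=0$. Otherwise it forms the model
\[
m_l(U)=\ip{g_l,U}+\frac12\ip{H_lU,U}+\frac{\nu_l}2\|U\|^2
\]
and computes $U_l\in T_{R_l}\cM$ with
\begin{equation}\label{step}
\|g_l+H_lU_l+\nu_lU_l\|\le\theta\|U_l\|,\qquad m_l(U_l)\le0 .
\end{equation}
As in the analysis of \cite{WDLW}, any line search factor is included in $U_l$. The trial point, the predicted decrease and the acceptance ratio are
\[
\bar R_l=\cR_{R_l}(U_l),\qquad
P_l=-\ip{g_l,U_l}-\frac12\ip{H_lU_l,U_l},\qquad
\rho_l=\frac{\Psi(R_l)-\Psi(\bar R_l)}{P_l}.
\]
If $\rho_l\ge\eta_1$, iteration $l$ is called \emph{successful} and $R_{l+1}=\bar R_l$. If not, $R_{l+1}=R_l$. Finally,
\begin{equation}\label{nu}
\nu_{l+1}\in
\begin{cases}
[\max\{\nu_{\min},\gamma_0\nu_l\},\,\nu_l],&\rho_l\ge\eta_2,\\
[\nu_l,\,\gamma_1\nu_l],&\eta_1\le\rho_l<\eta_2,\\
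[\gamma_1\nu_l,\,\gamma_2\nu_l],&\rho_l<\eta_1.
\end{cases}
\end{equation}

\section{Theoretical analysis}\label{sec:theory}

The two subsections below are independent of each other.

\subsection{Complexity of the subproblem}

We keep the first two of the three conditions assumed for \cite[Theorem 3.7]{WDLW}.

\begin{assumption}\label{as:inner}\leavevmode
\begin{itemize}
\item[\textbf{A:}] We have $\|\nabla\Psi\|\le\kappa_\Psi$ on $\cM$, and $\|H_lU\|\le\kappa_H\|U\|$ for all $l$ and $U\in T_{R_l}\cM$.
\item[\textbf{B:}] For all $R\in\cM$ and $U\in T_R\cM$,
\[
\|\cR_R(U)-R\|\le\beta_1\|U\|,\qquad \|\cR_R(U)-R-U\|\le\beta_2\|U\|^2 .
\]
\end{itemize}
\end{assumption}

The function $\Phi_k$ is the sum of $f$, a quadratic and a translated Moreau envelope, so its gradient is Lipschitz. Hence $\nabla\Psi(R)=2R\nabla\Phi_k(R^TR)$ has a Lipschitz constant $L_\Psi$ on the convex hull of $\cM$. Let $\Psi_{\rm low}$ be a lower bound for $\Psi$ on $\cM$, and put
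\[
\bar L=\beta_1^2L_\Psi+2\beta_2\kappa_\Psi,\qquad
\nu_{\max}=\max\left\{\nu_0,\frac{\gamma_2(\bar L+\kappa_H)}{1-\eta_2}\right\},\qquad
N_0=\theta+\kappa_H+\nu_{\max}.
\]
This is the $\nu_{\max}$ of \cite{WDLW}, where $\nu_0$ is tacitly at most the second entry.

\begin{theorem}\label{thm:inner}
Let Assumptions \ref{as:problem} and \ref{as:inner} hold, let $R_0\in\cM$, and let $\mathcal S$ be the set of successful iterations. Then
\begin{equation}\label{sum}
\sum_{l\in\mathcal S}\|g_l\|^2\le K:=\frac{2(\Psi(R_0)-\Psi_{\rm low})}{\eta_1\nu_{\min}}\,N_0^2 .
\end{equation}
For every $\epsilon>0$, at most $K/\epsilon^2$ indices $l\in\mathcal S$ satisfy $\|g_l\|\ge\epsilon$, and the same holds with $g_{l+1}$ in place of $g_l$. Either the method stops at a critical point, or $g_l\to0$.
\end{theorem}

\begin{proof}
The two parts of \eqref{step} give
\begin{equation}\label{two}
\|g_l\|\le(\theta+\kappa_H+\nu_l)\|U_l\|,\qquad P_l\ge\frac{\nu_l}2\|U_l\|^2 .
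\end{equation}
In particular, $P_l>0$ when $g_l\ne0$. Since $U_l$ is tangent, Assumption~\ref{as:inner} gives
\[
\Psi(\bar R_l)-\Psi(R_l)
\le\ip{\nabla\Psi(R_l),\bar R_l-R_l}+\frac{L_\Psi}2\|\bar R_l-R_l\|^2
\le\ip{g_l,U_l}+\frac{\bar L}2\|U_l\|^2 .
\]
Adding $P_l$ and dividing by $P_l$, we obtain $1-\rho_l\le(\bar L+\kappa_H)/\nu_l$. By \eqref{nu}, $\nu_l$ can therefore increase only when it is below $(\bar L+\kappa_H)/(1-\eta_2)$, and then by a factor of at most $\gamma_2$. Thus $\nu_{\min}\le\nu_l\le\nu_{\max}$ for all $l$. For $l\in\mathcal S$, \eqref{two} now yields
\[
\Psi(R_l)-\Psi(R_{l+1})\ge\eta_1P_l\ge\frac{\eta_1\nu_{\min}}{2N_0^2}\|g_l\|^2 .
\]
Summation proves \eqref{sum} and the first count.

An unsuccessful iteration leaves the gradient unchanged and multiplies $\nu_l$ by at least $\gamma_1>1$, so it is eventually followed by a successful one. Every nonzero $g_l$ thus equals $g_{l'}$, where $l'$ is the first successful index with $l'\ge l$. The remaining claims follow from \eqref{sum}.
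\end{proof}

The bound in \cite[Theorem 3.7]{WDLW} has the larger number $N_0+\beta_1L_\Psi+\beta_1\kappa_\Psi M$ in place of $N_0$, where $M$ is a Lipschitz constant for the tangent projections. The sign ``$\le\epsilon$'' in that statement is a misprint: its proof counts the indices $l\in\mathcal S$ with $\|g_{l+1}\|\ge\epsilon$.

\subsection{Convergence of the ALM}

Assumptions \ref{as:problem} and \ref{as:outer} are in force throughout this subsection. We write
\[
a_k=\frac{\|\lambda^k\|}{\sqrt{\sigma_k}},\qquad \delta_k=\frac{\epsilon_k}{2-\bar\alpha}.
\]
The stopping criterion \eqref{stop} enters only through the next inequality.

\begin{lemma}\label{lem:one}
For every $k$,
\begin{equation}\label{key}
F(x^{k+1})+\frac{\|\lambda^{k+1}\|^2-\|\lambda^k\|^2}{2\alpha_k\sigma_k}\le F^*+\delta_k .
\end{equation}
\end{lemma}

\begin{proof}
Put $x=x^{k+1}$, $r=r^{k+1}$, $t=\alpha_k-1\in[0,1)$ and $x_t=tx+(1-t)\bar x$. We have $\inf_\cM\Psi_k\le L_{\sigma_k}(x_t,\lambda^k)$. For $t=0$, this holds because $\bar X$ has rank at most $p$. For $t>0$, it holds because $\cD$ is convex and $\inf_\cM\Psi_k=\min_\cD\Phi_k$ by Assumption~\ref{as:outer}.B. Hence
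\begin{align*}
F(x)-\ip{\lambda^k,r}+\frac{\sigma_k}2\|r\|^2
&\overset{\rm(a)}\le L_{\sigma_k}(x_t,\lambda^k)+\epsilon_k\\
&\overset{\rm(b)}\le tF(x)+(1-t)F^*-t\ip{\lambda^k,r}+\frac{t^2\sigma_k}2\|r\|^2+\epsilon_k ,
\end{align*}
where (a) comes from \eqref{stop}, and (b) from the convexity of $F$ and $r(x_t)=tr$. All terms are finite. Rearranging and dividing by $1-t\ge2-\bar\alpha$ gives
\[
F(x)-\ip{\lambda^k,r}+\frac{\alpha_k\sigma_k}2\|r\|^2\le F^*+\delta_k .
\]
By \eqref{update}, this is \eqref{key}.
\end{proof}

Inequality \eqref{key} limits the growth of $\|\lambda^k\|$ in one step. The growth cannot accumulate, because the residuals decay geometrically as long as the penalty stays nearly constant.

\begin{lemma}\label{lem:block}
Suppose that $\sigma_k\to\infty$ and that, for some $d\ge0$ and all large $k$,
\begin{equation}\label{growth}
\|\lambda^{k+1}\|\le\|\lambda^k\|+d\sqrt{\sigma_k}.
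\end{equation}
Then $\limsup a_k\le Cd$, where $C$ depends only on $\gamma$, $\tau$ and $c$.
\end{lemma}

\begin{proof}
Choose an integer $J\ge1$ so large that $\omega=2c\gamma\tau^J/(1-\tau)$ satisfies $q:=1+2\omega<\sqrt\gamma$. Take an index $i$ from which \eqref{growth} holds, and let $j$ be the first index with $\sigma_j\ge\gamma\sigma_i$. For $i<k\le j-2$ we have $\sigma_{k+1}<\gamma\sigma_k$, so $v_{k+1}\le\tau v_k$. For $i\le k\le j-2$, it follows that
\begin{equation}\label{decay}
\|\lambda^{k+1}-\lambda^k\|
\le2c\gamma\tau^{k-i}\sigma_i\|r^{i+1}\|
\overset{\rm(a)}\le2c\gamma\tau^{k-i}(2a_i+d)\sqrt{\sigma_i},
\end{equation}
where (a) uses $\sigma_i\|r^{i+1}\|\le\|\lambda^i\|+\|\lambda^{i+1}\|$ and \eqref{growth}.

Among the steps $i,\dots,j-1$, apply \eqref{growth} to the first $J$ and to the last, and apply \eqref{decay} to any others. For $i\le k\le j$, this gives
\begin{equation}\label{block}
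\frac{\|\lambda^k\|}{\sqrt{\sigma_i}}\le a_i+(J+1)\sqrt\gamma\,d+\omega(2a_i+d)=qa_i+C_1d,
\end{equation}
with $C_1=(J+1)\sqrt\gamma+\omega$. In particular, $a_j\le(qa_i+C_1d)/\sqrt\gamma$. Now start a new block at $j$ and repeat. Since $q<\sqrt\gamma$, the values $a_i$ at the starts of the blocks have upper limit at most $C_1d/(\sqrt\gamma-q)$. Inside a block, \eqref{block} gives $a_k\le qa_i+C_1d$. The claim follows with $C=C_1\sqrt\gamma/(\sqrt\gamma-q)$.
\end{proof}

We apply Lemma~\ref{lem:block} twice, once for feasibility and once for optimality.

\begin{theorem}\label{thm:outer}
Let Assumptions \ref{as:problem} and \ref{as:outer} hold, and let the errors $\epsilon_k$ in \eqref{stop} be bounded. Then $\{(X^k,W^k)\}$ is bounded, and each of its limit points $(X^*,W^*)$ is feasible for \eqref{split} and has $h(W^*)<\infty$. In particular, for all $X\in\cD$ and $W\in\mathbb S^n$,
\[
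0=\|\cA(X^*)-b\|^2+\|X^*-W^*\|^2\le\|\cA(X)-b\|^2+\|X-W\|^2 .
\]
If $\epsilon_k\to0$, then every limit point is a global minimizer of \eqref{split}.
\end{theorem}

\begin{proof}
Being proper and convex, $h$ has an affine minorant, say with slope $G$. Replacing $f$, $h$ and $Z^k$ by $f+\ip{G,\cdot}$, $h-\ip{G,\cdot}$ and $Z^k+G$ changes neither \eqref{sdp} nor the subproblems, and it preserves \eqref{update}. We may therefore assume that $h$ is bounded below. Since $\{X^k\}$ is bounded, $\{F(x^k)\}$ is then bounded below.

It suffices to prove that
\[
\text{(i)}\ \ r^k\to0\ \text{ and }\ \sup_kF(x^k)<\infty;
\qquad
\text{(ii)}\ \ \limsup F(x^k)\le F^*\ \text{ if }\ \epsilon_k\to0 .
\]
Indeed, (i) makes $\{x^k\}$ bounded and its limit points feasible. Lower semicontinuity then shows that $F$ is finite at these points and that
\begin{equation}\label{liminf}
\liminf F(x^k)\ge F^* .
\end{equation}
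Together with (ii), lower semicontinuity also shows that they are optimal.

Suppose first that $\{\sigma_k\}$ is bounded. Then $v_{k+1}\le\tau v_k$ for all large $k$, so $r^k\to0$ geometrically and $\{\lambda^k\}$ converges. The fraction in \eqref{key} tends to zero, and (i) and (ii) follow.

Suppose now that $\sigma_k\to\infty$. From \eqref{key} we read off
\begin{align}
\|\lambda^{k+1}\|&\le\|\lambda^k\|+d_k\sqrt{\sigma_k},
\qquad d_k:=2\sqrt{(F^*+\delta_k-F(x^{k+1}))_+}\,,\label{dk}\\
F(x^{k+1})&\le F^*+\delta_k+a_k^2/2 .\label{upper}
\end{align}
The sequence $\{d_k\}$ is bounded, so $\{a_k\}$ is bounded by Lemma~\ref{lem:block}. By \eqref{update} and \eqref{dk}, $\|r^{k+1}\|\le(2a_k+d_k)/\sqrt{\sigma_k}\to0$. With \eqref{upper}, this proves (i), and hence \eqref{liminf}. If $\epsilon_k\to0$, then \eqref{liminf} gives $d_k\to0$. Lemma~\ref{lem:block} now applies with every $d>0$, so $a_k\to0$, and \eqref{upper} proves (ii).
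\end{proof}

\section{Examples}\label{sec:examples}

We show that neither the penalty rule nor the rank condition can be deleted from Assumption~\ref{as:outer}. Each example satisfies \cite[Assumption 1]{WDLW} and has $n=3$, $h=0$, $b=0$ and $\lambda^0=0$. Consequently $W^k=X^k$ and $Z^k=0$ throughout.

\subsection{A fixed penalty with vanishing errors}

The last assertion of \cite[Theorem 3.12]{WDLW} assumes $\epsilon_k\to0$ and $\sigma_{k+1}=\sigma_k$. If this equality is imposed regardless of the test on $v_k$, the assertion fails, even for $p=n$.

Take $p=3$, $\sigma_k=\alpha_k=1$ and
\[
\cD=\{X\succeq0\mid\tr X=1\},\qquad f(X)=X_{11},\qquad \cA(X)=(2X_{12},X_{22}).
\]
The optimal value is $0$, attained at $e_3e_3^T$. At a multiplier $y$, the subproblem minimizes
\[
\Phi(X)=X_{11}-2y_1X_{12}-y_2X_{22}+\tfrac12\|\cA(X)\|^2 .
\]
If $y$ lies in the convex set $Q=\{y\mid y_2\le-y_1^2\}$, the linear part is nonnegative for $X\succeq0$. Then $\min_\cD\Phi=0$, and the error of an iterate $X$ is $\Phi(X)$. We alternate two moves, both of which keep $y$ in $Q$.

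The first move goes from $y'\in Q$ to any $y''\in Q$ with $y''_2<y'_2$. Put $u=y'-y''$ and $Y=ww^T/u_2$, where $w=(u_1/2,u_2,0)^T$. Then $Y\succeq0$ and $\cA(Y)=u$. For a large integer $T$, use the iterate
\[
X=Y/T+(1-\tr Y/T)\,e_3e_3^T\in\cD
\]
$T$ times in a row. The multiplier runs along the segment from $y'$ to $y''$. Each error is $O(1/T)$, and so is as small as we please.

The second move starts at $y=(t,-t^2)$ with $t\ge1$. It is a single iteration with $X(t)=zz^T/(1+t^2)$, where $z=(t,1,0)^T$. The linear part of $\Phi$ vanishes at $X(t)$, and $\cA(X(t))=(2t,1)/(1+t^2)$. The error is thus at most $2/(1+t^2)$. The new multiplier $y'$ satisfies $0\le y'_1\le t$ and $-(t+1)^2<y'_2<-t^2$. Hence $y'\in Q$, and the first move can take it to $(t+1,-(t+1)^2)$.

Starting from $y^0=0$ and visiting $t=1,2,\dots$, we obtain a run with $\epsilon_k\to0$. Its limit point $\lim_{t\to\infty}X(t)=e_1e_1^T$ has objective value $1$ and is not optimal.

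\subsection{A fixed penalty with bounded errors}\label{sec:alt}

Take $\cD=\{X\succeq0\mid X_{11}=X_{22}=X_{33}=1\}$, $f=0$ and $\cA(X)=(X_{12}+X_{13})/2$. The matrix $zz^T$ with $z=(1,1,-1)^T$ is a solution. Consider the iterates
\[
X^k=z_kz_k^T,\qquad z_k=(1,(-1)^k,(-1)^k)^T .
\]
Since $\cA(X^k)=(-1)^k$, no limit point is feasible. For $p=3$ and $\sigma_k=\alpha_k=1$ we have $y^k\in\{0,1\}$, so the errors are bounded. The feasibility assertion therefore also needs the penalty rule.

\subsection{Long steps without the rank condition}

Keep the problem and the iterates of Section~\ref{sec:alt}, but take $p=1$, $\alpha_k=3/2$ and $\sigma_k=1.1^k$. Assumption~\ref{as:outer}.A holds. On $\cM$, the quantity $\cA(R^TR)$ takes the values $-1,0,1$, and the subproblem selects the one nearest to $y^k/\sigma_k$. By \eqref{update}, the numbers $t_k=(-1)^{k+1}y^k/\sigma_k$ satisfy $t_{k+1}=(1.5-t_k)/1.1$, so $t_k\to5/7>1/2$. For all large $k$, the iterate $X^{k+1}$ thus solves the factorized subproblem exactly, although no limit point is feasible.

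\section{Conclusions}

The complexity theorem of Wang, Deng, Liu and Wen reduces to the two inequalities \eqref{two}, which involve one tangent space. Their global convergence theorem, with its penalty rule and rank condition made explicit, reduces to the one-step inequality \eqref{key} and a geometric series. The second argument applies to the unsafeguarded multipliers that SDPDAL uses and to every proper, lower semicontinuous convex regularizer.

\end{document}
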